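# Learning the Causes of Actions under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A world action model should act on the latent variables that cause the demonstrated actions. Cheng et al. (2026) identify these variables through sparsity, assuming that the fitted model shares the demonstrator's noise and that its encoder satisfies a support inclusion. We remove both assumptions. We also allow a hidden regime to confound the action with the whole latent state, so that nuisance variables predict the action even when its causes are given. For generic smooth stochastic mechanisms, every sparse model that matches the law of observations and actions recovers the dependency graph and the causes of each action dimension. This holds for any graph, any finite number of regimes, and any dependence between regime and state. The condition behind the result involves only the true mechanism. For mechanisms with positive densities, it is necessary and sufficient for identifying the causes as a block under arbitrary confounding. For additive noise of any distribution, it reduces to the rank of a Jacobian. For an action with $q$ values, $m$ causes, $R$ true regimes and at most $r$ fitted regimes, generic identification holds exactly when $q\ge m+R+r-1$.

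## 1 Introduction

Suppose two operators teach a robot to pour water. One pours quickly and the other slowly, and the quick one usually works at a wooden table. Both respond to the positions of the bottle and the cup, and neither responds to the table. Still, the table reveals who is operating, so it helps to predict the motion even when both positions are known. A world action model (WAM) that keeps every variable useful for predicting actions will keep the table. This is a form of causal confusion (de Haan et al., 2019), made harder by the fact that the variables are seen only through an unknown nonlinear map.

Cheng et al. (2026) study the recovery of such latent causes in the model $o_t=f(s_t)$, $a_t=\pi(s_t,\eta_t)$. They prove that a sparse action mechanism identifies the dependency graph up to a permutation and the causes up to an invertible map. Their theorems assume a pathwise coupling, under which both models produce the same action from the same $\eta_t$. If $\eta_t$ contains a hidden regime, this gives the regime to the fitted model. The theorems also assume an inclusion between supports that involves the unknown map between true and estimated variables. Neither assumption follows from fitting demonstrations.

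Similar inclusions underlie other results on Jacobian sparsity (Zheng et al., 2022; 2026a; 2026b). Guarantees without them use sparse latent dynamics (Lachapelle et al., 2024), rich families of tasks (Lachapelle et al., 2023; Park et al., 2026), or structure in the observation map (Matthes et al., 2025). Nonlinear sufficient dimension reduction (Lee et al., 2013) recovers everything that predicts the response, which in our example includes the table.

A separate literature tells direct causes from discrete confounders by the geometry or rank of conditional distributions (Janzing et al., 2011; Sgouritsa et al., 2013; Zjawin et al., 2021; Mazaheri et al., 2023). A confounder with $r$ values produces rank at most $r$, whereas a direct effect typically produces more. We borrow this principle. In those works, however, the candidate causes are observed. Here the learner chooses its own nonlinear coordinates, and along one of them a change in the causes may be offset by a change in the regime probabilities. We therefore ask:

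*When does the law of confounded demonstrations determine the latent causes of the actions?*

We answer with a condition on the true mechanism, which we call curvature. It implies that every fitted model retains the causes (Prop. 1). Under sparsity, it yields both theorems of Cheng et al., together with recovery of each parent set and of their intersections (Thm. 1). For mechanisms with positive densities, it is also necessary for block identification (Thm. 2).

We then determine which mechanisms are curved. Generic smooth stochastic mechanisms are, for every finite number of regimes (Thm. 3). Additive and Gaussian mechanisms admit an exact rank criterion (Thm. 4), and discrete actions admit an exact threshold (Thm. 5). Graph recovery tolerates a small fitting error (Prop. 2), while countably many fitted regimes destroy identifiability (Prop. 3).

## 2 Problem setup

**Confounded world action process.** A latent state $s_t\in\mathbb R^n$ and a hidden regime $c_t\in[R]$ generate an observation and an action $a_t\in\mathbb R^{d_a}$ by

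$$
o_t=f(s_t),\qquad a_t=\pi(s_t,c_t,\xi_t),\qquad \Pr[c_t=c\mid s_t=s]=w_c(s). \tag{1}
$$

The noise $\xi_t$ is independent of $(s_t,c_t)$. This is the process of Cheng et al. with $\eta_t=(c_t,\xi_t)$, and $R=1$ is the unconfounded case. We call $w$ the *gate*. It describes a statistical dependence of any origin and may involve all $n$ variables. We use the law of a single step and specify no dynamics.

**Mechanism supports and the compact state.** Let $I_i$ be the set of $j$ such that changing $s_j$ alone, with regime and noise fixed, can change $\pi_i$. For a $C^1$ mechanism, this is the support of row $i$ of $J_\pi$, after discarding a null set of noise values. Put $\mathrm A=[d_a]$, and $I_B=\bigcup_{i\in B}I_i$ for $B\subseteq\mathrm A$. The causes of the action are $s_{t,I_{\mathrm A}}$.

An *estimate* is another process of the form (1), marked with hats. It has its own state distribution, noise, gate and number of regimes $\hat R$. Its compact state is $C_t=\hat s_{t,\hat I_{\mathrm A}}$, where $\hat s_t=\hat f^{-1}(o_t)$.

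**Action laws.** Let $K^B_c(x)$ be the law of $\pi_B(s,c,\xi)$ when $s_{I_B}=x$. For $v$ in the probability simplex $\Delta_R$, write

$$
K^B(x,v)=\sum_c v_cK^B_c(x).
$$

The conditional law of $a_B$ given $s$ is then $p^B(s)=K^B(s_{I_B},w(s))$.

**Regularity.** As in Cheng et al., $f$ and $\hat f$ are $C^1$ diffeomorphisms from $\mathbb R^n$ onto the same image, and $s_t$ has a positive density. Thus $\phi=\hat f^{-1}\circ f$ is a diffeomorphism, and we set $P=J_{\phi^{-1}}$. In both processes, the mechanism is measurable and the laws $K_c^{\mathrm A}$ are weakly continuous in the state. Gates are continuous and positive unless stated otherwise.

**Identification goal.** An estimate is *observationally equivalent* to the true process if

$$
\mathrm{Law}(o_t,a_t)=\mathrm{Law}(\hat o_t,\hat a_t). \tag{2}
$$

No coupling is assumed. We consider two sparsity constraints:

$$
\sum_i|\hat I_i|\le\sum_i|I_i|, \tag{3}
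$$

$$
|\hat I_{\mathrm A}|\le|I_{\mathrm A}|. \tag{4}
$$

Constraint (3) is the one in the theorems of Cheng et al. Constraint (4) is the counting version of the column penalty in their synthetic experiments. Neither restricts the gate.

## 3 Theory

When only nuisance variables move, the action law stays in the span of $R$ fixed measures. Identification requires that moving the causes cannot have a similar effect. A *chart* is a $C^1$ diffeomorphism $\Gamma(u,y)$ from $(-1,1)\times(-1,1)^{m-1}$ onto an open subset of $\mathbb R^m$.

**Definition 1.** Let $m=|I_B|\ge1$ and $r\ge1$. The set $B$ is *$r$-flat* if there are a chart $\Gamma$ and continuous positive weights $v(u,y)\in\Delta_R$ such that

$$
\dim\operatorname{span}\big\{K^B(\Gamma(u,y),v(u,y)):u\in(-1,1)\big\}\le r\quad\text{for every }y.
$$

Otherwise, or if $I_B$ is empty, $B$ is *$r$-curved*.

The definition does not involve the observation map, the actual gate, or any estimate.

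### 3.1 Identifiability without sparsity

**Proposition 1.** *Let $B$ be $r$-curved. Every observationally equivalent estimate with $\hat R\le r$ satisfies*

$$
P_{jk}\equiv0\qquad\text{for all }j\in I_B,\ k\notin\hat I_B. \tag{5}
$$

*Consequently, $s_{t,I_B}$ is a function of $\hat s_{t,\hat I_B}$, and $|\hat I_B|\ge|I_B|$.*

**Proof sketch.** Along an estimated coordinate outside $\hat I_B$, the action laws span at most $r$ dimensions. If that coordinate moved the causes, a suitable slice of the estimated space would be a flat chart. All full proofs are in Appendix A.

**Discussion on assumptions.** Cheng et al. assume that the gradients of $\pi_i$ span $\mathbb R^{I_i}$. They also assume that a spanning set of these gradients, multiplied by a matrix with the support of $P$, is supported within the estimated row support. These two hypotheses give (5) by linear algebra, without reference to the data. Proposition 1 derives (5) from the observed law.

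The span condition alone cannot do this. Let $\gamma_1$ be the logistic function, let $\gamma_2=1-\gamma_1$, and consider a scalar action with conditional law

$$
\sum_{c,c'\in\{1,2\}}\gamma_c(s_1)\,\gamma_{c'}(s_2)\,\mathcal N(2c+c',1).
$$

If $c'$ is the regime, the only cause is $s_1$. If $c$ is the regime, the only cause is $s_2$. Quantile functions realize both explanations by smooth mechanisms that have one edge and meet the span condition.

### 3.2 Identifiability under support sparsity

**Theorem 1.** *Suppose each singleton $\{i\}$ is $r$-curved. For every observationally equivalent estimate with $\hat R\le r$ that satisfies (3), there is a permutation $\rho$ of $[n]$ such that*

$$
\hat I_i=\rho(I_i)\quad\text{for all }i.
$$

*For every nonempty set $U$ formed from the $I_i$ by unions and intersections, there is a diffeomorphism $h_U$ with*

$$
\hat s_{t,\rho(U)}=h_U(s_{t,U}).
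$$

*In particular, $C_t$ is an invertible function of $s_{t,I_{\mathrm A}}$.*

*If $r\ge R$, then a cause $s_j$ is recovered as a single coordinate, up to an invertible map, by all such estimates exactly when $\bigcap_{i:j\in I_i}I_i=\{j\}$.*

**Proof sketch.** A nonzero term of $\det P$ and (5) give $\rho(I_i)\subseteq\hat I_i$, and (3) forces equality. The zero blocks of $P$ then give the maps $h_U$. This counting argument and the intersection criterion are known (Zheng et al., 2022; Lachapelle et al., 2024; Cheng et al., 2026). The new input is Proposition 1.

We next show that curvature is the weakest condition that guarantees (5). A mechanism has *positive densities* if its laws $K_c^{\mathrm A}(x)$ have densities, positive and jointly continuous in $(x,a)$, with respect to a fixed product of finite measures on compact subsets of $\mathbb R$. This covers discrete actions and actions in a box.

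**Theorem 2.** *Let $1\le|I_B|<n$ and $r\ge1$. Consider the following statements.*

- *(a) $B$ is $r$-curved.*
- *(b) For every gate, every observationally equivalent estimate with $\hat R\le r$ satisfies (5).*
- *(c) For every gate and every observationally equivalent estimate with $\hat R\le r$ and $|\hat I_B|\le|I_B|$, the vector $\hat s_{t,\hat I_B}$ is an invertible function of $s_{t,I_B}$.*

*Then (a) implies (b), and (b) implies (c). For mechanisms with positive densities, all three are equivalent.*

**Proof sketch.** For the converse, we enclose a short piece of each flat curve in a simplex of probability measures. Its vertices become the fitted regimes, and the fitted gate accounts for motion along the curve. The encoder can then slide along that curve by an amount that depends on a nuisance variable.

**Implication.** With $B=\mathrm A$, this characterizes identification of the compact state under (4). Only the joint action law needs to be curved.

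### 3.3 Identifiability for concrete classes of mechanisms

A property is *generic* if it holds on a countable intersection of dense open sets. We give spaces of smooth functions the topology of locally uniform convergence of all derivatives, so such intersections are dense by Baire's theorem. Our main result needs no nondegeneracy hypothesis beyond genericity.

**Theorem 3.** *Fix $R$, any parent sets $I_1,\dots,I_{d_a}$, and noise with a positive density on $\mathbb R^{d_\xi}$, where $d_\xi\ge1$. For generic mechanisms $\pi_i(\cdot,c,\cdot)\in C^\infty(\mathbb R^{I_i}\times\mathbb R^{d_\xi})$, each $\{i\}$ is $r$-curved for every $r$.*

*For these mechanisms and every gate, each observationally equivalent estimate that has finitely many regimes and satisfies (3) admits the permutation $\rho$ and the maps $h_U$ of Theorem 1. This remains true when both gates are only measurable and may vanish.*

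**Proof sketch.** A nonconstant curve crosses infinitely many rational coordinate hyperplanes. We perturb the mechanism independently on many of them. A dimension count shows that no choice of one state and one weight vector per hyperplane gives action laws of low rank.

**Implication.** The learner does not need to know the number of regimes or to recover them, and the regime may even be a deterministic function of the nuisance variables. For continuous gates, the proof also describes the causes directly in terms of the data. Two observations have the same $s_{I_i}$ exactly when a path joins them along which the conditional laws of $a_i$ span a finite-dimensional space.

Common action heads belong to special families, about which a generic statement says nothing. Two such families admit an explicit criterion.

**Theorem 4.** *Suppose that either*

- *(i) $\pi(s,c,\xi)=\mu_c(s)+\xi_c$, where $\xi=(\xi_1,\dots,\xi_R)$ has an arbitrary law, or*
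- *(ii) each $K_c^{\mathrm A}$ is Gaussian, with mean $\mu_c(s)$ and positive definite covariance $\Sigma_c(s)$.*

*Let $\tau^B(s_{I_B})$ stack the vectors $(\mu_c)_B$ over all regimes, together with the matrices $(\Sigma_c)_{B,B}$ in case (ii), and assume it is $C^1$. For every $r\ge1$, the set $B$ is $r$-curved if and only if the Jacobian of $\tau^B$ has rank $|I_B|$ on a dense set.*

*If this rank condition fails for $B=\mathrm A$ and $|I_{\mathrm A}|<n$, then for every gate there is an observationally equivalent estimate with $\hat\pi=\pi$ whose compact state is not a function of $s_{t,I_{\mathrm A}}$.*

**Proof sketch.** Positive mixtures that stay in a finite-dimensional space can use only countably many parameter values, so the parameters are constant along flat curves. In case (i), translates of different noise laws may be linearly dependent. We handle this by treating measures as a module under convolution.

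**Implication.** The estimate need not belong to either family. Case (i) requires no density or moments, and it includes deterministic policies. When the rank condition fails, no penalty on the map $\hat\pi$ alone can help, since the incorrect estimate uses the true map.

The simulator of Cheng et al. uses $\mu_c(s)=M_cs_{I_{\mathrm A}}$, where the $M_c$ are multiples of one Gaussian $8\times4$ matrix. Its gradients are collinear in each action dimension, so it violates their span condition. The matrix has rank four almost surely, so Theorems 2 and 4 identify the causes of this mechanism in model (1) under (4).

For a discrete action, all laws lie in one finite-dimensional space, and the size of the alphabet determines how much confounding can be tolerated.

**Theorem 5.** *Let $d_a=1$, so that (3) and (4) coincide. Let the action take $q\ge2$ values, with*

$$
K^{\mathrm A}_c(x)=\operatorname{softmax}(\omega_c(x),0),\qquad \omega_c\in C^\infty(\mathbb R^m,\mathbb R^{q-1}),\qquad 1\le m<n.
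$$

*For generic logits $(\omega_c)_{c\in[R]}$, the compact state is identified in the sense of Theorem 2(c) if and only if*

$$
q\ \ge\ m+R+r-1.
$$

**Proof sketch.** The action simplex has dimension $q-1$. The true gate can offset $R-1$ directions, the fitted gate can absorb $r-1$ more, and $m$ must remain. Sufficiency uses the dimension count of Theorem 3. Below the threshold, we construct a flat chart.

## 4 Estimation

**Estimation principle.** The results suggest fitting the law of $(o,a)$ with a mixture of at most $r$ action heads, penalizing the inputs of the heads and leaving the gate free. If $r\ge R$, the true process is a candidate. An exact fit that minimizes the left side of (3) or (4) therefore meets that constraint without knowing the right side.

**Approximate fit.** Exact equality of laws is not essential. Let $\Psi$ be a set of $C^1$ diffeomorphisms of $\mathbb R^n$ that is compact for locally uniform convergence of maps and first derivatives.

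**Proposition 2.** *Suppose each $\{i\}$ is $r$-curved. For every compact $Z\subset\mathbb R^n$ and $\delta>0$, there is $\varepsilon>0$ with the following property. Let an estimate satisfy (3), $\hat R\le r$ and $\phi^{-1}\in\Psi$, and let its law be within total variation distance $\varepsilon$ of the true law. Then $\hat I_i=\rho(I_i)$ for all $i$ and one permutation $\rho$. Moreover, $|P_{jk}|\le\delta$ on $Z$ whenever $j\in I_i$ and $k\notin\hat I_i$.*

**Implication.** A sufficiently accurate fit recovers the graph exactly. Compactness is required only of the encoders, with no uniform bound on the fitted heads or gates.

## 5 Conclusion

Sparsity identifies the latent causes of actions from the observed law alone, even under confounding by finitely many hidden regimes. The required condition is generic for smooth stochastic mechanisms. It is exact for block identification under (4) for mechanisms with positive densities, and also for additive and Gaussian mechanisms when $r\ge R$.

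Some limits remain. With several action dimensions, we do not claim that curvature of every singleton is necessary for graph recovery under (3). For additive noise it requires $|I_i|\le R$, so the block result is the more useful one there. We retain the assumption of invertible observations, and the tolerance in Proposition 2 is not explicit.

## References

- J. Cheng, J. Tang, F. Feng, H. I. Christensen, Y. Zheng. CausalWAM: Learning the causes of actions in world action models. arXiv:2610.42096, 2026.
- P. de Haan, D. Jayaraman, S. Levine. Causal confusion in imitation learning. NeurIPS, 2019.
- M. Golubitsky, V. Guillemin. *Stable Mappings and Their Singularities*. Springer, 1973.
- D. Janzing, E. Sgouritsa, O. Stegle, J. Peters, B. Schölkopf. Detecting low-complexity unobserved causes. UAI, 2011.
- S. Lachapelle et al. Synergies between disentanglement and sparsity: Generalization and identifiability in multi-task learning. ICML, 2023.
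- S. Lachapelle et al. Nonparametric partial disentanglement via mechanism sparsity. arXiv:2401.04890, 2024.
- K.-Y. Lee, B. Li, F. Chiaromonte. A general theory for nonlinear sufficient dimension reduction. *Annals of Statistics*, 2013.
- C. T. Li, A. El Gamal. Distributed simulation of continuous random variables. *IEEE Transactions on Information Theory*, 2017.
- S. Matthes, Z. Han, H. Shen. Mechanistic independence: A principle for identifiable disentangled representations. arXiv:2509.22196, 2025.
- B. Mazaheri, S. Gordon, Y. Rabani, L. Schulman. Causal discovery in mixtures of populations. arXiv:2311.07454, 2023.
- K. Park, K. Frans, P. Abbeel. Disentanglement from nonlinear task sparsity. arXiv:2612.17731, 2026.
- E. Sgouritsa, D. Janzing, J. Peters, B. Schölkopf. Identifying finite mixtures of nonparametric product distributions and causal inference of confounders. UAI, 2013.
- S. Yakowitz, J. Spragins. On the identifiability of finite mixtures. *Annals of Mathematical Statistics*, 1968.
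- Y. Zheng, I. Ng, K. Zhang. On the identifiability of nonlinear ICA: Sparsity and beyond. NeurIPS, 2022.
- Y. Zheng, Z. Li, S. Fan, A. G. Wilson, K. Zhang. Diverse dictionary learning. arXiv:2604.17568, 2026a.
- Y. Zheng, F. Feng, Y. Li, S. Xie, K. Murphy, K. Zhang. From generalist to specialist representation. arXiv:2605.12733, 2026b.
- B. Zjawin, E. Wolfe, R. W. Spekkens. Restricted hidden cardinality constraints in causal models. arXiv:2109.05656, 2021.

## A Proofs

**Notation.** We omit $t$, write $\psi=\phi^{-1}$, and use $z$ for a value of $\hat s$. Two standard facts recur.

- **(F1)** Finite signed measures $\lambda_0,\dots,\lambda_r$ are linearly dependent exactly when $\det[\int g_b\,d\lambda_l]_{b,l}=0$ for all bounded continuous $g_0,\dots,g_r$. This holds because such functions separate measures. Hence upper bounds on rank pass to weak limits, and finite-dimensional spaces of measures are weakly closed.
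- **(F2)** If a $C^1$ map has rank less than $m$ on a nonempty open subset of $\mathbb R^m$, then it is independent of $u$ in some chart into that subset. This is the constant rank theorem, applied near a point of maximal rank.

**Lemma 1.** *If $|U|=|V|$ and $P_{jk}\equiv0$ for $j\in U$, $k\notin V$, then $\hat s_V=h(s_U)$ for a diffeomorphism $h$.*

*Proof.* The zero block gives $s_U=\tilde h(\hat s_V)$. After reordering, $P$ is block triangular with square diagonal blocks, and so is its inverse $J_\phi$. Hence $\hat s_V=h(s_U)$. The $C^1$ maps $h$ and $\tilde h$ are mutually inverse. ∎

**Lemma 2.** *Let $|I_B|<n$, let $\Gamma$ be a chart in $\mathbb R^{I_B}$, and let $O$ be a nonempty open subset of its image. There is a diffeomorphism $\phi$ of $\mathbb R^n$ that is the identity when $s_{I_B}\notin O$, and otherwise only moves $s_{I_B}$ within $O$, keeping its chart coordinate $y$. It can be chosen so that neither of $s_{I_B}$ and $\phi(s)_{I_B}$ is a function of the other.*

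*Proof.* Take $j_0\notin I_B$ and a nonzero smooth function $\kappa$, supported in a closed box inside $\Gamma^{-1}(O)$, with $|\partial_u\kappa|\le1/2$. In the chart, replace $u$ by $u+\kappa(u,y)\sin s_{j_0}$. For fixed $(y,s_{j_0})$, this map has derivative at least $1/2$ and is the identity outside the box. It therefore preserves the box and extends by the identity to a diffeomorphism of $\mathbb R^n$. A point with $\kappa\ne0$ is fixed when $s_{j_0}=0$ and is moved when $s_{j_0}=1$. Both its image and its preimage thus depend on $s_{j_0}$. ∎

### A.1 Proof of Proposition 1

*Step 1 (rank along unused coordinates).* By (2), the conditional laws of $a_B$ given $\hat s=z$ agree:

$$
p^B(\psi(z))=\sum_{c=1}^{\hat R}\hat w_c(z)\,\hat K^B_c(z_{\hat I_B}). \tag{6}
$$

This holds for Lebesgue almost every $z$ because the state density is positive, and then for every $z$ by weak continuity. For $k\notin\hat I_B$, it follows that

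$$
\dim\operatorname{span}\{p^B(\psi(z+ue_k)):u\in\mathbb R\}\le r\quad\text{for all }z. \tag{7}
$$

*Step 2 (a flat chart).* Put $X=\psi_{I_B}$ and $m=|I_B|$. The Jacobian of $X$ has rank $m$ everywhere. Suppose $\partial_kX(z^*)\ne0$ for some $k\notin\hat I_B$. Complete this column to a basis of $\mathbb R^m$ using columns $k_1,\dots,k_{m-1}$, and define

$$
\zeta(u,y)=z^*+\delta\Big(ue_k+\sum_l y_le_{k_l}\Big).
$$

For small $\delta>0$, the inverse function theorem shows that $\Gamma=X\circ\zeta$ is a chart. With $v=w\circ\psi\circ\zeta$, we have $K^B(\Gamma,v)=p^B\circ\psi\circ\zeta$. By (7), $B$ is $r$-flat, a contradiction. This proves (5).

*Step 3 (conclusion).* By (5), $X$ depends only on $z_{\hat I_B}$. Since its rank is $m$, we get $|\hat I_B|\ge m$. ∎

### A.2 Proof of Theorem 1

*Step 1 (the graph).* Proposition 1 gives (5) for every singleton. Fix $z^*$. Since $\det P(z^*)\neq0$, some permutation $\rho$ has $P_{j,\rho(j)}(z^*)\ne0$ for all $j$. By (5), $\rho(I_i)\subseteq\hat I_i$ for every $i$. Constraint (3) makes all these inclusions equalities.

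*Step 2 (the blocks).* Consider the sets $U$ for which $P_{jk}\equiv0$ whenever $j\in U$ and $k\notin\rho(U)$. This family contains each $I_i$ and is closed under unions and intersections. Lemma 1 gives $h_U$. Taking $U=I_{\mathrm A}$ gives the claim about $C_t$.

*Step 3 (single variables).* If the stated intersection is $\{j\}$, apply Step 2. Otherwise, it contains some $k\ne j$. Let $\phi$ replace $s_j$ by $s_j+s_k$, and compose $f$, $\pi$ and $w$ with $\phi^{-1}$. This estimate is observationally equivalent and has $R$ regimes. It satisfies $\hat I_i\subseteq I_i$, because each $I_i$ containing $j$ also contains $k$. None of its coordinates is a function of $s_j$ alone. ∎

### A.3 Proof of Theorem 2

Proposition 1 shows that (a) implies (b). Relation (5) forces $|\hat I_B|\ge|I_B|$, so Lemma 1 shows that (b) implies (c). Now assume positive densities, and let $(\Gamma,v)$ witness that $B$ is $r$-flat. We show that (c) fails.

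*Step 1 (a local basis).* Write $T(u,y)=K^B(\Gamma(u,y),v(u,y))$. Let $r'\le r$ be the largest dimension of $\operatorname{span}_uT(u,y)$. Choose $y_0$ attaining it, with basis $T(u_1,y_0),\dots,T(u_{r'},y_0)$. By (F1), the measures $T(u_l,y)$ remain independent for $y$ near $y_0$. By maximality, they remain a basis. Thus

$$
T(u,y)=\sum_{l=1}^{r'}\alpha_l(u,y)\,T(u_l,y).
$$

Cramer's rule, applied to the test functions from (F1), shows that $\alpha$ is continuous. Also $\sum_l\alpha_l=1$ and $\alpha(u_1,y)=e_1$.

*Step 2 (a simplex of probability measures).* Let $\bar e=(1/r',\dots,1/r')$. For $\epsilon>0$ and $k\in[r']$, set

$$
Q_k(y)=\sum_l\big(e_1+\epsilon(e_k-\bar e)\big)_l\,T(u_l,y),\qquad \hat v=\bar e+\frac{\alpha-e_1}{\epsilon}.
$$

Each $Q_k(y)$ has mass one. On a compact neighborhood of $y_0$, the densities of the $T(u_l,y)$ are bounded above and away from zero. So $Q_k(y)$ has a positive density when $\epsilon$ is small. Fix such an $\epsilon$. The entries of $\hat v$ sum to one and are positive near $(u_1,y_0)$. Since $e_1+\epsilon(\hat v-\bar e)=\alpha$, in that neighborhood

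$$
T(u,y)=\sum_k\hat v_k(u,y)\,Q_k(y). \tag{8}
$$

*Step 3 (extension to all states).* Regard $v$, $\hat v$ and $y$ as functions of $x=\Gamma(u,y)$. Choose a closed ball on which Step 2 applies. Extend $v$ and $\hat v$ from this ball to $\mathbb R^{I_B}$ by composing with the nearest-point projection. Take a continuous cutoff $0\le\chi\le1$, supported inside the ball and equal to one on a smaller open ball $O$. Define probability measures

$$
H_k(x)=\chi(x)\,Q_k(y(x))+(1-\chi(x))\,K^B(x,v(x)).
$$

By (8), $\sum_k\hat v_k(x)H_k(x)=K^B(x,v(x))$ for every $x$. On $O$, each $H_k$ depends only on $y$. The map $\phi$ of Lemma 2 therefore satisfies $H_k(\phi(s)_{I_B})=H_k(s_{I_B})$ for all $s$.

*Step 4 (the estimate).* Give the true process the gate $w(s)=v(s_{I_B})$. Set

$$
\hat s=\phi(s),\qquad \hat f=f\circ\psi,\qquad \hat w(z)=\hat v(\psi(z)_{I_B}).
$$

In regime $k$, draw $a_B$ from $H_k(\hat s_{I_B})$. Draw the remaining action coordinates from their true conditional law given $a_B$ and $s=\psi(\hat s)$. Successive conditional quantile functions of independent uniform variables, with the coordinates in $B$ first, realize these draws as a measurable mechanism. Its densities are positive and continuous, so it meets the regularity conditions.

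By Step 3, this estimate is observationally equivalent. It has $r'\le r$ regimes and $\hat I_B\subseteq I_B$. By Lemma 2, $s_{I_B}$ is not a function of $\hat s_{I_B}$, so (c) fails. ∎

### A.4 Proof of Theorem 3

We use a dimension count in the style of parametric transversality (Golubitsky and Guillemin, 1973). Write $\operatorname{aff}\Delta_R$ for the affine hull of the simplex.

**Lemma 3.** *Let $m,R,r\ge1$, $D\ge m+R+r-2$ and $N>rD$. Let $X_1,\dots,X_N$ be compact subsets of affine hyperplanes in $\mathbb R^m$. Let $F(x,v,\theta)\in\mathbb R^D$ be $C^1$ on $\mathbb R^m\times\operatorname{aff}\Delta_R\times\mathbb R^D$, with $\partial_\theta F(x,v,0)$ invertible on each $X_l\times\Delta_R$. Then there are arbitrarily small $\theta_1,\dots,\theta_N$ such that, for every choice of $(x_l,v_l)\in X_l\times\Delta_R$, the points $F(x_l,v_l,\theta_l)$ lie in no common affine subspace of dimension at most $r-1$.*

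*Proof.* If the points lie in such a subspace, there are $z_1,\dots,z_r\in\mathbb R^D$ and $\alpha_l\in\operatorname{aff}\Delta_r$ with

$$
F(x_l,v_l,\theta_l)=\sum_{k=1}^r\alpha_{lk}z_k,\qquad l=1,\dots,N.
$$

Consider all solutions of this system with $x_l$ in its hyperplane, $v_l\in\operatorname{aff}\Delta_R$, and every $\partial_\theta F(x_l,v_l,\theta_l)$ invertible. By the implicit function theorem, near each solution $(\theta_l)_l$ is a $C^1$ function of the other variables. Their number is

$$
N\big[(m-1)+(R-1)+(r-1)\big]+rD\le N(D-1)+rD<ND.
$$

Countably many such neighborhoods cover the solutions. The values of $(\theta_l)_l$ that occur therefore form a null subset of $\mathbb R^{ND}$. By compactness, invertibility holds throughout $X_l\times\Delta_R$ for all small $\theta_l$. Any small tuple outside the null set works. ∎

Fix $i$ with $m=|I_i|\ge1$, and write $K=K^{\{i\}}$. For a finite-dimensional space $L$ of finite signed measures, put

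$$
Z_L=\{x\in\mathbb R^m:K(x,v)\in L\text{ for some }v\in\Delta_R\}.
$$

We show that, generically, no $Z_L$ contains a nonconstant continuous curve.

*Step 1 (countably many closed sets).* Fix $r$, and put $D=m+R+r-2$ and $N=rD+1$. For $j\in I_i$, a positive integer $M$, and distinct rationals $b_1,\dots,b_N\in[-M,M]$, let

$$
X_l=\{x\in[-M,M]^m:x_j=b_l\}.
$$

Let $\mathcal B$ be the set of mechanisms for which some $(x_l,v_l)\in X_l\times\Delta_R$ give measures $K(x_l,v_l)$ spanning at most $r$ dimensions. There are countably many such sets. A nonconstant curve has a coordinate whose range contains an interval. So if some $Z_L$ with $\dim L\le r$ contains such a curve, the mechanism lies in one of them.

Each $\mathcal B$ is closed. Along a convergent sequence of its members, pass to a subsequence on which all $(x_l,v_l)$ converge. The corresponding measures converge weakly by dominated convergence, and (F1) preserves the rank bound.

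*Step 2 (preparing a mechanism).* Using cutoffs, approximate the functions $\pi_i(\cdot,c,\cdot)$ by compactly supported ones. Add a small nonzero bump function of $\xi$ whose support avoids the $\xi$-projections of their supports. The resulting functions $g_c(x,\xi)$ are bounded, have bounded first derivatives, and are nonconstant in $\xi$ for every $x$. Since the noise density is positive, the support of the law of $g_c(x,\xi)$ contains an interval.

*Step 3 (leaving $\mathcal B$).* Put $\Phi(a)=(a,a^2,\dots,a^D)^\top$ and

$$
F(x,v,\theta)=\sum_cv_c\,\mathbb E\,\Phi\big(g_c+\theta^\top\Phi'(g_c)\big),\qquad g_c=g_c(x,\xi).
$$

This map is $C^1$, and

$$
\partial_\theta F(x,v,0)=\sum_cv_c\,\mathbb E\big[\Phi'(g_c)\Phi'(g_c)^\top\big].
$$

The matrix is positive definite for $v\in\Delta_R$, because a nonzero polynomial cannot vanish on an interval. Take $\theta_l$ from Lemma 3 and polynomials $\Lambda_l$ with $\Lambda_l(b_{l'})=\mathbf 1\{l=l'\}$. Replace $g_c$ by

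$$
g_c+\sum_l\Lambda_l(x_j)\,\theta_l^\top\Phi'(g_c).
$$

This perturbation is arbitrarily small. For $x\in X_l$, the first $D$ moments of the new law $K(x,v)$ are $F(x,v,\theta_l)$. Probability measures spanning at most $r$ dimensions have an affine hull of dimension at most $r-1$, and so do their moment vectors. Hence the new mechanism is outside $\mathcal B$. Each $\mathcal B$ is therefore nowhere dense.

*Step 4 (curvature).* Outside the union of these sets, over all $i$ and $r$, no $Z_L$ contains a nonconstant curve. In particular, $\pi_i$ depends on every coordinate in $I_i$, and $\{i\}$ is $r$-curved for every $r$.

*Step 5 (measurable gates).* For arbitrary measurable gates, (6) still holds almost everywhere. Fix $k\notin\hat I_i$. By Fubini's theorem, on almost every line parallel to $e_k$, it holds at almost every point. The measures $\hat K_c^{\{i\}}$ are constant on such a line. Let $L$ be their span. Then $\psi(z+ue_k)_{I_i}\in Z_L$ for almost every $u$.

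The set $Z_L$ is closed, by (F1) and compactness of $\Delta_R$. So the whole curve lies in $Z_L$ and is constant. Thus (5) holds almost everywhere, and everywhere by continuity of $P$. Steps 1 and 2 of Appendix A.2 use only (5) and (3), so they complete the proof. ∎

### A.5 Proof of Theorem 4

Translates of one distribution are linearly independent (Sgouritsa et al., 2013, Lemma 3). The next lemma builds on the same Fourier argument to handle several distributions, whose translates may be dependent.

**Lemma 4.** *Let $\nu_1,\dots,\nu_R$ be probability measures on $\mathbb R^d$, and let $L$ be a finite-dimensional space of finite signed measures. There is a countable set $G\subset\mathbb R^d$ such that, if $\sum_cv_c\,\delta_{\mu_c}*\nu_c\in L$ and all $v_c>0$, then every $\mu_c$ lies in $G$.*

*Proof.* Let $\mathcal R$ be the ring of finitely supported real measures under convolution. The Fourier transform of a nonzero $g\in\mathcal R$ is real analytic and not identically zero, so it is nonzero on a dense set. Fourier transforms of finite measures are continuous. Hence $g*\nu=0$ implies $\nu=0$. Thus $\mathcal R$ is an integral domain, and finite signed measures form a torsion-free $\mathcal R$-module.

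Let $\mathcal S$ be the submodule generated by the $\nu_c$ and a basis of $L$. It embeds in a finite-dimensional vector space over the fraction field of $\mathcal R$. Clearing the denominators of its generators gives an injective $\mathcal R$-linear map $\iota:\mathcal S\to\mathcal R^b$ for some $b$. Let $G$ be the countable additive group generated by the supports of all entries of the images of these generators.

Suppose $\sum_cv_c\,\delta_{\mu_c}*\nu_c\in L$. Its image $\sum_cv_c\,\delta_{\mu_c}*\iota(\nu_c)$ is supported in $G$, and term $c$ is supported in $\mu_c+G$. If $\mu_{c_0}\notin G$, restricting to the coset $\mu_{c_0}+G$ gives

$$
\iota\Big(\sum_{c:\ \mu_c\in\mu_{c_0}+G}v_c\,\delta_{\mu_c}*\nu_c\Big)=0.
$$

The measure in parentheses has positive mass, which contradicts injectivity. ∎

*Step 1 (sufficiency).* Suppose $(\Gamma,v)$ witnesses flatness, and fix $y$. In case (i), Lemma 4 shows that $u\mapsto\tau^B(\Gamma(u,y))$ takes countably many values.

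In case (ii), distinct nondegenerate multivariate Gaussian laws are linearly independent (Yakowitz and Spragins, 1968). Choose finitely many mixtures along the curve that span all the others. Since the weights are positive, every component of every mixture on the curve must appear in one of those chosen. The same map therefore takes finitely many values.

In both cases, continuity makes the map constant. The Jacobian of $\tau^B$ then has rank less than $|I_B|$ on the open image of $\Gamma$, so the rank condition fails.

*Step 2 (necessity).* If the rank condition fails, the rank is deficient on a nonempty open set. By (F2), $\tau^B$ is independent of $u$ in some chart. With constant weights, this chart shows that $B$ is $1$-flat, hence $r$-flat.

For $B=\mathrm A$, apply Lemma 2 to this chart. Then $K_c^{\mathrm A}(\phi(s)_{I_{\mathrm A}})=K_c^{\mathrm A}(s_{I_{\mathrm A}})$ for every $c$. The estimate with $\hat s=\phi(s)$, $\hat f=f\circ\psi$, $\hat w=w\circ\psi$ and $\hat\pi=\pi$ is observationally equivalent. Its compact state is not a function of $s_{I_{\mathrm A}}$. ∎

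### A.6 Proof of Theorem 5

These mechanisms have positive densities with respect to counting measure. By Theorem 2, it suffices to decide whether the action is $r$-curved. Write $K=K^{\mathrm A}$.

*Step 1 (at or above the threshold).* Put $D=q-1\ge m+R+r-2$ and $N=rD+1$. Define closed sets $\mathcal B$ of logits as in Step 1 of Appendix A.4. Let $\sigma(\omega)$ be the first $q-1$ entries of $\operatorname{softmax}(\omega,0)$, and set

$$
F(x,v,\theta)=\sum_cv_c\,\sigma(\omega_c(x)+\theta).
$$

The Jacobian of $\sigma$ is the positive definite matrix $\operatorname{diag}(\sigma)-\sigma\sigma^\top$, so Lemma 3 applies. Adding $\sum_l\Lambda_l(x_j)\theta_l$ to every $\omega_c$ gives an arbitrarily small perturbation outside $\mathcal B$. As in Appendix A.4, generic logits therefore depend on all $m$ coordinates and give an $r$-curved action.

*Step 2 (below the threshold).* Let $q\le m+R+r-2$ and $R'=\min(R,q)$. Consider logits that depend on all $m$ coordinates and for which the vectors $K_c(0)$ have rank $R'$. Both conditions are open. They are dense because we may add arbitrarily small affine functions to each $\omega_c$.

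The map $v\mapsto\sum_cv_cK_c(0)$ has rank $R'-1$ on $\{\sum_c v_c=0\}$. Choose $R'-1$ action values whose coordinates realize this rank. By the implicit function theorem, there are smooth positive weights $v(x)$ near $x=0$ that keep the probabilities of these values under $K(x,v(x))$ constant.

Choose $d=\min(m-1,q-R')$ further action values. Their probabilities define a map of rank less than $m$, so by (F2) they are independent of $u$ in some chart. Along each $u$-curve, $R'-1+d$ probabilities are now fixed. The laws on that curve lie in an affine space of dimension

$$
q-R'-d=\max(q-R'-m+1,\,0)\le r-1.
$$

Their linear span has dimension at most $r$, so the action is $r$-flat. ∎

### A.7 Proof of Proposition 2

Suppose the claim fails for a sequence of estimates whose total variation errors $\varepsilon_\ell$ tend to zero. Passing to a subsequence, we may assume that the sets $\hat I_i$ are fixed and that $\psi_\ell\to\psi\in\Psi$.

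*Step 1 (conditional expectations converge).* Fix $i$ and a continuous function $g$ with $|g|\le1$. Let $G(s)$ and $\hat G_\ell(z)$ be the true and fitted conditional expectations of $g(a_i)$, and put $W_\ell=G-\hat G_\ell\circ\phi_\ell$. With $s=f^{-1}(o)$, the quantity

$$
\operatorname{sgn}(W_\ell(s))\,\big(g(a_i)-\hat G_\ell(\phi_\ell(s))\big)
$$

is a function of $(o,a)$ bounded by two. Its mean is $\mathbb E|W_\ell(s)|$ under the true law and zero under the fitted law. Hence $\mathbb E|W_\ell(s)|\le4\varepsilon_\ell$.

The state density is positive and the $W_\ell$ are uniformly bounded, so $W_\ell\to0$ in $L^1_{\mathrm{loc}}$ for Lebesgue measure. On each compact set, the maps $\psi_\ell$ are uniformly bounded and their Jacobian determinants stay away from zero. A change of variables gives $W_\ell\circ\psi_\ell\to0$ in $L^1_{\mathrm{loc}}$. Since $G$ is continuous, $\hat G_\ell\to G\circ\psi$ in $L^1_{\mathrm{loc}}$.

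*Step 2 (the rank bound survives).* Take any $r+1$ such test functions, indexed by $b$, and a subsequence along which the convergence holds almost everywhere for each of them. For $k\notin\hat I_i$, the bound $\hat R\le r$ gives

$$
\det\big[\hat G^{(b)}_\ell(z+u_le_k)\big]_{b,l=0}^r=0\quad\text{for all }z,u_0,\dots,u_r.
$$

The same identity holds for $G^{(b)}\circ\psi$ at almost every $(z,u_0,\dots,u_r)$, and then everywhere by continuity. By (F1), $\psi$ satisfies (7).

*Step 3 (contradiction).* Step 2 of Appendix A.1 gives (5) for $\psi$ and every singleton. Step 1 of Appendix A.2 gives $\hat I_i=\rho(I_i)$. Finally, $J_{\psi_\ell}\to J_\psi$ uniformly on $Z$, so the entries in question are eventually at most $\delta$ in absolute value. This contradicts the choice of the sequence. ∎

## B Supplementary discussions

Theorem 3 allows any finite number of fitted regimes, and this cannot be extended to countably many. The reason is a decomposition into product distributions, in the spirit of Li and El Gamal (2017).

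**Proposition 3.** *Suppose the action has a jointly continuous conditional Lebesgue density $p(a\mid s)$. There is an observationally equivalent estimate with countably many regimes, continuous nonnegative gate functions, and $\hat I_{\mathrm A}=\emptyset$.*

*Proof.* Let $g(s,a)\ge0$ be continuous, and fix $k\ge1$. Take locally finite continuous partitions of unity $\{\alpha_u(s)\}$ and $\{\beta_v(a)\}$ with compact supports of small diameter. Multiply each product $\alpha_u\beta_v$ by the minimum of $g$ on its support, and sum over the finitely many supports that meet the ball of radius $k$. The sum lies between $0$ and $g$. By uniform continuity, it is within $1/k$ of $g$ on that ball when the diameters are small enough.

Apply this to $p$ with $k=1$, to the remainder with $k=2$, and so on. Normalizing the factors in $a$ gives

$$
p(a\mid s)=\sum_{c=1}^\infty\hat w_c(s)\,\nu_c(a)
$$

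pointwise, where the $\nu_c$ are probability densities and the $\hat w_c$ are continuous and nonnegative. Monotone convergence gives $\sum_c\hat w_c(s)=1$. Keep $f$ and the state distribution, draw $\hat\xi_c\sim\nu_c$ independently, and set $\hat\pi(s,c,\hat\xi)=\hat\xi_c$. This mechanism depends on no latent variable. ∎
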